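\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\wbbe}{\widehat{\boldsymbol{\beta}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{^{\top}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{The exact cost of a rough link when estimating the nuisance parameter of a single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single index model whose errors have a smooth, strongly unimodal density $Q(\gamma)\exp\{\gamma t(u)\}$. We ask how accurately the nuisance parameter $\gamma$, which calibrates robust fits, can be estimated when the link is only H\"older continuous of order $s$. For normal errors, the root--$n$ rate is known to be lost below $s=1/4$. We show that no other family behaves in this way: for each $s>0$ the rate survives, except possibly at finitely many values of $\gamma$. Roughness is paid for in variance. The asymptotic minimax variance is a step function of $s$ which can jump only at $1/4,1/6,1/8,\dots$, and we find its value between these points. Under a log--Gamma model all the jumps occur and the values are explicit. The bound is approached as closely as desired by an estimator with a bounded score which does not know the index and tolerates $o(\sqrt n)$ gross errors.
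\end{abstract}

\section{Introduction}

Robust regression procedures need a measure of the spread of the errors in order to decide which residuals are large. In a semiparametric model this measure is harder to obtain than in a linear one, since any part of the regression function that a smoother fails to resolve ends up in the residuals.

Agostinelli, Bianco and Boente (2017) meet this problem in the single index model
\begin{equation}\label{model}
y=\eta(\bbe\tr\bx)+\epsilon ,\qquad \bx\in\R^q,\quad q\ge2,\quad \|\bbe\|=1,
\end{equation}
where $\epsilon$ is independent of $\bx$ and has density
\begin{equation}\label{family}
g(u,\gamma)=Q(\gamma)\exp\{\gamma\,t(u)\}.
\end{equation}
The function $t$ is known, has a unique maximum $e_0$ and defines the deviance $d(u)=t(e_0)-t(u)$, while $\gamma>0$ is unknown. The choice $t(u)=-u^2/2$ gives normal errors and $t(u)=u-e^u$ gives log--Gamma errors. Extending Bianco \textsl{et al.} (2005), they estimate $\gamma$ by inverting a profiled $S$-scale of the deviances. Their consistency theory asks only for a continuous link, and the consistency of this preliminary estimator is one of its hypotheses. This suggests asking how well $\gamma$ can be estimated when the link has little smoothness.

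Much is known about the error variance in nonparametric regression. Estimators based on differences of neighbouring responses are studied in Hall \textsl{et al.} (1990), and robust versions in Ghement \textsl{et al.} (2008). For a regression function of one variable with H\"older exponent $s<1/4$, the minimax rate is $n^{-2s}$ under an equispaced design (Wang \textsl{et al.}, 2008) and $n^{-4s/(4s+1)}$ under a random one (Shen \textsl{et al.}, 2020). These lower bounds use normal errors. They illustrate the warning of Ritov and Bickel (1990) that information bounds may be unattainable without smoothness. When the means have no structure at all, Ishwaran (1999) shows that the root--$n$ rate is also impossible in Gamma mixtures.

Another line of work makes estimating equations insensitive to unknown means. Waterman and Lindsay (1996) and Bonhomme \textsl{et al.} (2024) project the score away from the higher order scores of Bhattacharyya (1946). Mackey \textsl{et al.} (2018) prove that an equation which is orthogonal to order $k$ gives a root--$n$ estimator if the unknown function is estimated at rate $o(n^{-1/(2k+2)})$. They also find that normal noise is exceptional in a partially linear model; see also Jin \textsl{et al.} (2025). For a H\"older link their condition means $s>1/(2k)$. These results are sufficient conditions. They do not say which order is needed, nor whether the variance added by the projection is unavoidable.

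The purpose of this paper is to settle both points for model (\ref{model}). Write $B_j=g^{(j)}/g$, where derivatives are taken in $u$, and $S=t-\E_\gamma t(\epsilon)$. For $k\ge1$ define
\begin{equation}\label{Ik}
I_k(\gamma)=\min_{c_1,\dots,c_k}\E_\gamma\Big\{S(\epsilon)+\sum_{j=1}^k c_jB_j(\epsilon)\Big\}^2 .
\end{equation}
We prove that the asymptotic minimax variance for $\gamma$ is $1/I_1(\gamma)$ when $s>1/4$, and that it is
$$\frac1{I_k(\gamma)}\qquad\mbox{when}\qquad \frac1{2k+2}<s<\frac1{2k}.$$
Thus order $k$ suffices on a whole interval beyond the condition above, and on that interval no estimator improves on it. Not knowing $\bbe$ costs nothing. We also prove that $I_k$ has at most $k(k-1)/2$ zeros unless the errors are normal.

Section 2 describes the estimators, beginning with the log--Gamma case. Section 3 contains the upper and lower bounds and the characterization of the normal family. Section 4 shows that estimators driven by the deviance alone lose the root--$n$ rate below $s=1/4$. Section 5 evaluates the bounds. All proofs are in the Appendix.

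\section{The estimators}

Let $(y_i,\bx_i)$, $1\le i\le n$, be independent observations, and write $P_{\gamma,\bbe,\eta}$ for their law under (\ref{model}) and (\ref{family}). For $0<s\le1$ put
$$\|\eta\|_s=\sup_z|\eta(z)|+\sup_{z\ne z'}\frac{|\eta(z)-\eta(z')|}{|z-z'|^s}.$$
The parameter $\gamma$ ranges over a nondegenerate compact interval $J\subset(0,\infty)$, and $J'\subset(0,\infty)$ is a compact interval containing $J$ in its interior.

\subsection{The log--Gamma setting}

We start with an informal explanation. Consecutive values of $\bbe\tr\bx_i$ are about $1/n$ apart. Oscillations of the link on a finer scale act as independent perturbations $\theta_i$ of the responses, of size about $n^{-s}$. They turn the error density into
$$g\,\{1-\E(\theta)B_1+\E(\theta^2)B_2/2-\cdots\},$$
an expansion familiar from tests for neglected heterogeneity (Chesher, 1984). The $j$th moment can move by $n^{-1/2}$ when $js<1/2$, and it then behaves as one more unknown parameter.

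For normal errors, $B_2$ is proportional to $S$, so the second moment is confounded with $\gamma$. For log--Gamma errors, the $B_j$ are polynomials in $e^{\epsilon}$, while $S$ contains $\epsilon$ itself. No finite number of moments can then imitate a change of $\gamma$.

\head{Proposition 1.} \textsl{For log--Gamma errors and $k\ge1$,}
\begin{equation}\label{lg}
I_k(\gamma)=\sum_{j=k+1}^\infty\frac{(j-1)!}{j\;\gamma(\gamma+1)\cdots(\gamma+j-1)} .
\end{equation}

\subsection{The proposal for the general setting}

Fix an order $k$ with $(k+1)s>1/2$, an integer $m$ and a smooth cutoff $0\le\chi\le1$ with compact support. Given independent errors $\epsilon_0,\epsilon_1,\dots$, put $\xi_i=\epsilon_i-m^{-1}\sum_{j=1}^m\epsilon_{i+j}$. The score function is
$$\psi(r,\gamma)=\phi_\gamma(r+\E_\gamma\epsilon),\qquad \phi_\gamma=\chi\,\Big\{\sum_{j=0}^k a_j(\gamma)B_j+a_{k+1}(\gamma)S\Big\},$$
where the $k+2$ coefficients solve the linear system
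\begin{equation}\label{system}
\E_\gamma\,\partial_r^j\psi(\xi_0,\gamma)=0\quad(0\le j\le k),\qquad
\E_\gamma\Big\{\psi(\xi_0,\gamma)\sum_{i=0}^mS(\epsilon_i)\Big\}=1 .
\end{equation}
We also fix a smooth compactly supported $\varphi$ such that $H(\gamma)=\E_\gamma\varphi(\epsilon_0-\epsilon_1)$ is strictly increasing on $J'$. Lemma 1 below shows that these choices are possible.

Split the sample into parts $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $n_1=\lfloor\alpha n\rfloor$, with $\alpha$ small, and the remainder $\mathcal I_3$. The first three parts provide the direction $\wbbe$ of Section 2.3. Let the trimming set $\X_0$ be a finite union of disjoint closed balls.

\begin{description}
\item[Step 1:] List the $N$ observations in $\mathcal I_3$ with $\bx_i\in\X_0$ ball by ball, and within each ball by increasing $\wbbe\tr\bx_i$, breaking ties by the label $i$. Denote them by $(y_{(i)},\bx_{(i)})$.
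\item[Step 2:] Let $\widetilde\gamma$ minimize $|H(a)-N^{-1}\sum_{i<N}\varphi(y_{(i)}-y_{(i+1)})|$ over $a\in J'$.
\item[Step 3:] Let $\widehat\gamma$ be the zero in $J'$, closest to $\widetilde\gamma$, of
$$\Psi_n(a)=\frac1n\sum_{i=1}^{N-m}\psi\Big(y_{(i)}-\frac1m\sum_{j=1}^m y_{(i+j)},\,a\Big).$$
\end{description}
If $N\le m$ or there is no zero, $\widehat\gamma$ is a fixed point of $J$.

Note that orthogonality is imposed under the law of $\xi_0$ rather than that of $\epsilon$. The noise in the local mean therefore causes no bias, and the window length $m$ can stay fixed as $n$ grows. This is why the condition $s>1/(2k)$ is not needed.

\subsection{The initial direction}

The direction must make the $(k+1)$th powers of the increments of the regression function along the list $o(n^{-1/2})$ on average. A root--$n$ estimator of $\bbe$ does not guarantee this. We use the fact that any convolution of a function of $\bbe\tr\bx$ is again a function of $\bbe\tr\bx$. Each candidate is checked against smoothers in all directions, in the spirit of the pairwise comparisons of Goldenshluger and Lepski (2009).

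Let $p$ be the density of $\bx$. Let $\X_1$ be the closed $\varrho$-neighbourhood of $\X_0$, and let $0<c<1$ satisfy $c\le p\le1/c$ on $\X_1$. Choose $0<\delta<1/2$ with $(1-\delta)(k+1)s>1/2$, and put $h=n^{\delta-1}$. Let $\mathcal B_n$ be an $n^{-1/s}$-net of the unit sphere with $O(n^{(q-1)/s})$ points.

For a unit vector $\bb$, let $K_\bb$ be the uniform density on the thin disc $\{\mathbf z:\|\mathbf z\|\le\varrho,\ |\bb\tr\mathbf z|\le h\}$. For $\bx\in\X_0$, let $\Pi_\bb f(\bx)$ be the average of $f$ over the section of the ball containing $\bx$ by the hyperplane through $\bx$ orthogonal to $\bb$. Then $R_\bb f=f-\Pi_\bb f$ defines an orthogonal projection of $L^2(\X_0,d\bx)$, and $\|R_\bb f\|_\infty\le2\|f\|_\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of that space.

\begin{description}
\item[Step I.1:] From $\mathcal I_0$, compute a kernel estimator $\widehat p$ of $p$, truncated to $[c,1/c]$.
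\item[Step I.2:] For $j=1,2$ and $\bb\in\mathcal B_n$, let $\widehat F_{j,\bb}(\bx)$ be the truncation to $[-2c^{-2},2c^{-2}]$ of
\begin{equation}\label{raw}
\frac1{n_1}\sum_{i\in\mathcal I_j}K_\bb(\bx-\bx_i)\,\frac{\arctan y_i}{\widehat p(\bx_i)} .
\end{equation}
\item[Step I.3:] Put $T(\bb,\bb')=\langle R_\bb\widehat F_{1,\bb'},R_\bb\widehat F_{2,\bb'}\rangle$, and let $\wbbe$ minimize $\max_{\bb'\in\mathcal B_n}T(\bb,\bb')$ over $\bb\in\mathcal B_n$.
\end{description}

\section{Asymptotic results}

We will use the following assumptions.
\begin{enumerate}
\item[\textbf{A1.}] The function $t$ is concave and infinitely differentiable, has a unique maximum, and satisfies $|t^{(j)}|\le C_j(1+d)$ for every $j\ge1$.
\item[\textbf{A2.}] The density $p$ is bounded and has bounded support.
\item[\textbf{A3.}] On an open set $\X$ of probability one, $p$ is positive and has $\nu>q/2$ continuous derivatives.
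\end{enumerate}

\head{Remark 1.} Assumption \textbf{A1} covers the normal and log--Gamma families, the powers of the logistic density and the hyperbolic family $t(u)=-\sqrt{1+u^2}$. It implies that $\epsilon$, $S(\epsilon)$ and $B_j(\epsilon)$ have moments of all orders, which are smooth in $\gamma$. Integration by parts gives
$$\E_\gamma(SB_1)=-\E_\gamma t'=0,\qquad \E_\gamma(SB_2)=-\gamma\,\E_\gamma (t')^2<0 .$$
Hence $I_1=\Var_\gamma\,t(\epsilon)$ is the information for $\gamma$ when the regression function is known, and $I_2<I_1$ in every family.

Under \textbf{A3}, Vitali's covering theorem provides sets $\X_0\subset\X$ with probability arbitrarily close to one, and we take $\varrho$ so small that $\X_1\subset\X$. In Step I.1 we use a bounded, compactly supported kernel of order $\nu$ with bandwidth $n^{-1/(2\nu+q)}$. The smoothness of $p$ is needed only in that step.

\medskip
We allow gross errors. Starting from a \textsl{clean} sample from $P_{\gamma,\bbe,\eta}$, each pair $(y_i,\bx_i)$ is replaced, independently with probability $\omega_n\to0$, by an independent draw from an arbitrary law. In Lemma 2 and Theorem 1, all limits and stochastic orders are uniform over that law, $\gamma\in J$, $\|\bbe\|=1$ and $\|\eta\|_s\le L$, where $L>0$ is fixed.

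The first lemma concerns the score function. The second says that the initial direction orders the data well enough. It needs no identifiability condition on $\bbe$.

\head{Lemma 1.} \textsl{Assume \textbf{A1}. Then $I_k$ is continuous and the following hold.}
\begin{enumerate}
\item[a)] \textsl{Let $I_k>0$ on $J'$ and $\kappa>0$. There are $\chi$ and $m$ such that (\ref{system}) has a unique solution, smooth in $\gamma\in J'$. It satisfies $\E_\gamma\partial_\gamma\psi(\xi_0,\gamma)=-1$, and $v(\gamma)=\lim_N N^{-1}\Var_\gamma\sum_{i=1}^N\psi(\xi_i,\gamma)$ lies between $1/I_1(\gamma)$ and $(1+\kappa)/I_k(\gamma)$.}
\item[b)] \textsl{There is a smooth compactly supported $\varphi$ with $H'>0$ on $J'$.}
\end{enumerate}

\head{Lemma 2.} \textsl{Assume \textbf{A1} to \textbf{A3} and $(k+1)s>1/2$. Compute $\wbbe$ from the contaminated data, apply Step 1 to the clean version of $\mathcal I_3$, and put $\eta_{(i)}=\eta(\bbe\tr\bx_{(i)})$. Then}
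$$\frac1n\sum_{i<N}|\eta_{(i+1)}-\eta_{(i)}|^{k+1}=O_P(\omega_n)+o_P(n^{-1/2}).$$

\head{Theorem 1.} \textsl{Assume \textbf{A1} to \textbf{A3}. Let $k\ge1$ satisfy $(k+1)s>1/2$, and let $I_k>0$ on $J$. For each $\kappa>0$, the tuning constants can be chosen, independently of $\omega_n$, so that}
$$\widehat\gamma-\gamma=\frac{\sigma(\gamma)}{\sqrt n}\,Z_n+O_P(\omega_n)+o_P(n^{-1/2}),\qquad Z_n\stackrel{D}{\longrightarrow}N(0,1),\qquad \sigma^2(\gamma)\le\frac{1+\kappa}{I_k(\gamma)} .$$

In particular, contamination of level $o(n^{-1/2})$ does not change the limit law, even if it includes leverage points.

The lower bound holds without contamination, with $\bbe$ and $p$ known, and around any link, however smooth. From now on $Z$ is standard normal, and $\ell\ge0$ is a bounded, continuous, even loss function which is nondecreasing on $[0,\infty)$.

\head{Theorem 2.} \textsl{Assume \textbf{A1} and \textbf{A2}, and let $k=1$ or $ks<1/2$. Fix $\gamma_0$, $\bbe_0$, $\eta_0$ and $\rho>0$. Every sequence of estimators $T_n$ satisfies
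$$\lim_{W\to\infty}\liminf_{n\to\infty}\ \sup_{\substack{|\gamma-\gamma_0|\le W/\sqrt n\\ \|\eta-\eta_0\|_s\le\rho}}\E_{\gamma,\bbe_0,\eta}\,\ell\big(\sqrt n(T_n-\gamma)\big)\ \ge\ \E\,\ell\big(Z/\sqrt{I_k(\gamma_0)}\big),$$
where the right-hand side means $\sup\ell$ if $I_k(\gamma_0)=0$.}

\medskip
Together, the two theorems determine the minimax risk.

\head{Corollary 1.} \textsl{Assume \textbf{A1} to \textbf{A3}. Let $s\notin\{1/4,1/6,1/8,\dots\}$ and $k=\max\{1,\lfloor1/(2s)\rfloor\}$. If $I_k>0$ on $J$, then for every $L>0$}
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\gamma\in J,\ \|\bbe\|=1,\ \|\eta\|_s\le L}\E_{\gamma,\bbe,\eta}\,\ell\big(\sqrt{nI_k(\gamma)}\,(T_n-\gamma)\big)=\E\,\ell(Z).$$

It remains to decide when $I_k$ is positive. Here the exponential form of (\ref{family}) is essential, because it makes each $B_j$ a polynomial in $\gamma$.

\head{Theorem 3.} \textsl{Assume \textbf{A1}. If $t$ is a quadratic polynomial, then $I_2\equiv0$. Otherwise, for every $k\ge1$, the function $I_k$ has at most $k(k-1)/2$ zeros in $(0,\infty)$.}

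\head{Remark 2.} The minimax variance does not depend on $L$, $q$ or $p$. If $t$ is even, then $I_{2j+1}=I_{2j}$ by parity, so only the jumps at $1/4,1/8,1/12,\dots$ can occur. Two points are left open. At a critical exponent $s=1/(2k)$, $k\ge2$, our results only place the minimax variance between $1/I_{k-1}$ and $1/I_k$. Also, we do not know whether the exceptional zeros allowed by Theorem 3 ever occur. By Proposition 1, there are none in the log--Gamma model.

\section{Estimators based on the deviance}

If the errors were observed, the maximum likelihood estimator of $\gamma$ would have an influence function that is affine in the deviance. The estimator obtained by inverting a bisquare scale of the deviances would have one that is monotone in the deviance. The next result shows that an estimator which reproduces either benchmark at a single link cannot keep the root--$n$ rate near that link.

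\head{Proposition 2.} \textsl{Assume \textbf{A1}, \textbf{A2} and $s<1/4$. Suppose that, under $P_{\gamma_0,\bbe_0,\eta_0}$,
$$\sqrt n\,(T_n-\gamma_0)=n^{-1/2}\sum_{i=1}^n\Upsilon(d(\epsilon_i))+o_P(1),$$
where $\Upsilon$ is monotone and nonconstant on $[0,\infty)$, has a bounded continuous derivative, and $\E_{\gamma_0}\Upsilon(d(\epsilon))=0$. Then, for all $W,\rho>0$,}
$$\sup_{\|\eta-\eta_0\|_s\le\rho}P_{\gamma_0,\bbe_0,\eta}\big(\sqrt n\,|T_n-\gamma_0|>W\big)\longrightarrow1 .$$

In particular, the first jump cannot be removed by adaptation. An estimator with the efficient influence function $S/I_1$ at a smooth link is not uniformly root--$n$ consistent on any H\"older ball of order $s<1/4$ around it.

\section{Numerical results}

Table 1 evaluates (\ref{lg}) at $\gamma=1$ and at $\gamma=3$, the value used in the simulations of Agostinelli \textsl{et al.} (2017). For $\gamma=3$, crossing $s=1/4$ roughly triples the sample size needed for a given precision.

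\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$s$ & $(1/4,1]$ & $(1/6,1/4)$ & $(1/8,1/6)$ & $(1/10,1/8)$ & $(1/12,1/10)$\\
\hline
log--Gamma, $\gamma=1$ & 1.55 & 2.53 & 3.52 & 4.52 & 5.52\\
log--Gamma, $\gamma=3$ & 16.2 & 50.2 & 113.3 & 214.8 & 363.4\\
normal & $2\gamma^2$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\caption{Asymptotic minimax variance $1/I_k(\gamma)$ as a function of the smoothness of the link.}
\end{table}

The terms of (\ref{lg}) are asymptotic to $\Gamma(\gamma)j^{-\gamma-1}$. Hence the log--Gamma variance grows like $\gamma(2s)^{-\gamma}/\Gamma(\gamma)$ as $s\to0$, in agreement with the zero information found by Ishwaran (1999) for unstructured means. These figures are asymptotic. We make no claim about small samples, and the search in Step I.3 is designed to prove attainability rather than to be fast.

\appendix
\section{Appendix}

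Throughout, $C$ is a constant that does not depend on $n$ and may change from line to line. The symbol $\Delta_n$ stands for any quantity of order $O_P(\omega_n)+o_P(n^{-1/2})$.

\subsection{Proof of Proposition 1}

The variable $U=\gamma e^\epsilon$ is Gamma with shape $\gamma$ and unit scale. We have $B_1=\gamma-U$ and $B_{j+1}=U\,dB_j/dU+B_1B_j$, so $B_j$ is a polynomial in $U$ of exact degree $j$. Moreover, $S=\log U-U/\gamma$ up to a constant, and $S,B_1,B_2,\dots$ are centred. Thus $I_k$ is the squared $L^2$ distance from $\log U$ to the polynomials of degree at most $k$.

The Laguerre polynomials, defined by $x^{\gamma-1}e^{-x}L_j(x)=(x^{\gamma+j-1}e^{-x})^{(j)}/j!$, form a complete orthogonal system with $\E L_j^2(U)=\gamma(\gamma+1)\cdots(\gamma+j-1)/j!$. Integrating by parts $j$ times gives $\E\{L_j(U)\log U\}=-1/j$ for $j\ge1$. Parseval's identity yields (\ref{lg}). \hfill$\square$

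\subsection{Proof of Lemma 1}

Put $f_j=B_j$ for $0\le j\le k$ and $f_{k+1}=S$, and let $\mathbf M=(\E_\gamma f_if_j)$. The functions $f_0,\dots,f_k$ are linearly independent, as one sees by taking the Fourier transform of a relation $\sum c_jg^{(j)}=0$. Hence $I_k$ is the Schur complement of an invertible block of $\mathbf M$, and so it is continuous. When $I_k>0$, the matrix $\mathbf M$ is invertible and the last diagonal entry of $\mathbf M^{-1}$ is $1/I_k$.

a) All limits below are uniform on $J'$. As $\chi$ increases to 1, $\mathbf M_\chi=(\E_\gamma\chi f_if_j)$ tends to $\mathbf M$. Fix $\chi$ such that $\mathbf M_\chi$ is invertible and the last diagonal entry of its inverse is at most $(1+\kappa/2)/I_k$.

Put $V_i=m^{-1}\sum_{j=1}^m\epsilon_{i+j}-\E\epsilon$, so that $\psi(\xi_i,\gamma)=\phi_\gamma(\epsilon_i-V_i)$. Let $\phi$ be one of the functions $\chi f_l$. As $m\to\infty$,
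$$(-1)^j\,\E\phi^{(j)}(\epsilon_0-V_0)\to(-1)^j\,\E\phi^{(j)}(\epsilon)=\E(\phi f_j),\qquad 0\le j\le k .$$
The sum $Y=\sum_{i=1}^mS(\epsilon_i)$ is centred, and $(V_0,Y)$ is independent of $\epsilon_0$. Also $\E(V_0Y)=\Cov(\epsilon,S(\epsilon))$ and $\E(V_0^2|Y|)=O(m^{-1/2})$. A Taylor expansion in $V_0$ therefore gives
$$\E\big[\phi(\epsilon_0-V_0)\{S(\epsilon_0)+Y\}\big]\to\E(\phi f_{k+1})+\Cov(\epsilon,S(\epsilon))\,\E(\phi f_1).$$
Up to signs and one row operation, the system (\ref{system}) thus converges to $\mathbf M_\chi\mathbf a=(0,\dots,0,1)\tr$. For large $m$ it has a unique solution, which is smooth in $\gamma$ and tends to the solution $\mathbf a^*$ of the limit system. The function $\phi^*=\chi\sum a_l^*f_l$ satisfies $\E(\phi^*)'(\epsilon)=0$ and, since $\chi^2\le\chi$,
$$\E(\phi^*)^2(\epsilon)\le(\mathbf a^*)\tr\mathbf M_\chi\mathbf a^*\le(1+\kappa/2)/I_k .$$

To bound $v$, write $\mu=\E\phi_\gamma'(\epsilon)$, which tends to $0$, and
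$$\psi(\xi_i,\gamma)=\phi_\gamma(\epsilon_i)-V_i\{\phi_\gamma'(\epsilon_i)-\mu\}-\mu V_i+O(V_i^2).$$
The terms of the second kind are uncorrelated for different $i$ and have variance $O(1/m)$. Those of the third kind have long run variance $\mu^2\Var(\epsilon)$. The remainders are $m$-dependent with second moment $O(m^{-2})$, so their long run variance is $O(1/m)$. By the triangle inequality for standard deviations, $v\to\Var\,\phi^*(\epsilon)$. The upper bound follows for large $m$.

By (\ref{system}), the covariance between $\sum_{i=1}^N\psi(\xi_i,\gamma)$ and $\sum_{i=1}^{N+m}S(\epsilon_i)$ is $N$, so $v\ge1/I_1$ by the Cauchy--Schwarz inequality. Finally, differentiating the identity $\E_\gamma\psi(\xi_0,\gamma)=0$ and using (\ref{system}) gives $\E_\gamma\partial_\gamma\psi(\xi_0,\gamma)=-1$.

b) Let $G(z,\gamma)$ be the density of $\epsilon_0-\epsilon_1$. Since $G(0,\gamma)=Q(\gamma)^2/Q(2\gamma)$ and $\E_\gamma t$ is strictly increasing in $\gamma$,
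$$\partial_\gamma\log G(0,\gamma)=2(\E_{2\gamma}t-\E_\gamma t)>0 .$$
By continuity, $\partial_\gamma G(z,\gamma)>0$ for all $\gamma\in J'$ and all $z$ in a neighbourhood of $0$. Any smooth probability density $\varphi$ with compact support in that neighbourhood will do. \hfill$\square$

\subsection{Proof of Lemma 2}

Let $\Phi(a)=\E_\gamma\arctan(a+\epsilon)$ and $F(\bx)=\Phi(\eta(\bbe\tr\bx))$. We have $1/C\le\Phi'\le1$ on $[-L,L]$, uniformly in $\gamma\in J$. So $F$ is H\"older with constant $L$, and it is enough to bound the increments of $F$ along the list. The fraction $\widehat\omega$ of replaced observations is $O_P(\omega_n)$.

\textsl{(i) The design density.} With clean data, the mean integrated squared error of $\widehat p$ on $\X_1$ is $O(n^{-2\nu/(2\nu+q)})=o(n^{-1/2})$. The outliers change the estimator by at most $C\widehat\omega$ in $L^1$. Because of the truncation, the same bound holds for the squared $L^2$ norm of the change. Thus $\int_{\X_1}(\widehat p-p)^2=\Delta_n$.

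From now on we condition on $\widehat p$. With clean data in $\mathcal I_j$, the mean of (\ref{raw}) is $\overline F_\bb=K_\bb*(Fp/\widehat p)$. It is bounded by $\pi c^{-2}/2$ on $\X_0$, and Young's inequality gives
\begin{equation}\label{young}
\max_\bb\|\overline F_\bb-K_\bb*F\|_2^2=\Delta_n .
\end{equation}

\textsl{(ii) The criterion.} Put $D(\bb,\bb')=\|R_\bb\overline F_{\bb'}\|_2$. We claim that, simultaneously for all $\bb,\bb'\in\mathcal B_n$,
\begin{equation}\label{crit}
|T(\bb,\bb')-D^2(\bb,\bb')|\le\tfrac12D^2(\bb,\bb')+\Delta_n .
\end{equation}
First take clean data and omit the truncation in Step I.2. Write (\ref{raw}), for the direction $\bb'$, as $\overline F_{\bb'}+E_j$. Then
$$T-D^2=\langle R_\bb\overline F_{\bb'},E_1+E_2\rangle+\langle R_\bb E_1,E_2\rangle .$$
By Bernstein's inequality, a mean of $n_1$ independent centred variables, bounded by $M$ and with variance at most $V$, has $L^l$ norm at most $C_l(\sqrt{V/n}+M/n)$ for every $l\ge2$. We use this twice.

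For $E_j(\bx)$ we may take $M$ and $V$ of order $1/h$. Hence $E_j(\bx)$ has $L^l$ norm at most $C_ln^{-\delta/2}$, and so does $\|E_j\|_2$ by Minkowski's inequality.

For a fixed $f\in L^2(\X_0)$, extended by zero, $\langle f,E_j\rangle$ is the centred mean of the variables $(K_{\bb'}*f)(\bx_i)\arctan(y_i)/\widehat p(\bx_i)$. Here $V\le C\|f\|_2^2$ and $M\le Ch^{-1/2}\|f\|_2$, so the $L^l$ norm is at most $C_ln^{-1/2}\|f\|_2$.

Since $E_1$ and $E_2$ are independent, $T-D^2$ has $L^l$ norm at most $C_ln^{-1/2}(D+n^{-\delta/2})$. The number of pairs $(\bb,\bb')$ is polynomial in $n$. Markov's inequality with $l$ large then shows that, with probability tending to one, all pairs satisfy
$$|T-D^2|\le n^{-1/2+\delta/4}(D+n^{-\delta/2})\le\tfrac12D^2+2n^{-1/2-\delta/4},$$
and that all the norms $\|E_j\|_2$ are at most 1.

The truncation acts only where $|E_j|>2-\pi/2$, and it changes the value by at most $|E_j|$. The expected squared $L^2$ norm of the change is therefore at most $C_ln^{-l\delta/2}$ for every $l$. So the truncation changes $T$ by $o_P(1/n)$, uniformly over the net.

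Finally, the outliers change each $\widehat F_{j,\bb'}$ by at most $C\widehat\omega$ in $L^1$. These functions are bounded, and $R_\bb$ is an orthogonal projection which is bounded on $L^\infty$. Hence $T$ changes by at most $C\widehat\omega$. This proves (\ref{crit}).

\textsl{(iii) The selected direction.} Take $\bb_0\in\mathcal B_n$ with $\|\bb_0-\bbe\|\le n^{-1/s}$. For every $\bb'$, the convolution $K_{\bb'}*F$ is a function of $\bbe\tr\bx$ with H\"older constant $L$. Therefore $\|R_{\bb_0}(K_{\bb'}*F)\|_\infty\le C/n$. By (\ref{young}) and (\ref{crit}), $\max_{\bb'}T(\bb_0,\bb')\le\Delta_n$.

The definition of $\wbbe$ now gives $T(\wbbe,\bb_0)\le\Delta_n$. Using (\ref{crit}) and (\ref{young}) again, we obtain $\|R_{\wbbe}(K_{\bb_0}*F)\|_2^2=\Delta_n$. Also $\|K_{\bb_0}*F-F\|_\infty\le Ch^s$. Since $F$ is bounded and $k+1\ge2$, the choice of $\delta$ yields
\begin{equation}\label{ridge}
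\int_{\X_0}|R_{\wbbe}F|^{k+1}\le C\|R_{\wbbe}(K_{\bb_0}*F)\|_2^2+Ch^{(k+1)s}=\Delta_n .
\end{equation}

\textsl{(iv) The increments.} Write $F=R_{\wbbe}F+\Pi_{\wbbe}F$. The clean covariates in $\mathcal I_3$ are independent of $\wbbe$ and have a bounded density. By (\ref{ridge}) and the conditional Markov inequality, $n^{-1}\sum_i|R_{\wbbe}F(\bx_{(i)})|^{k+1}=\Delta_n$.

Consider a ball with centre $\mathbf z$ and radius $r$, and write $\wbbe\tr(\bx-\mathbf z)=r\sin\vartheta$ with $|\vartheta|\le\pi/2$. Then $\Pi_{\wbbe}F(\bx)$ is the average of $F(\mathbf z+r\sin\vartheta\,\wbbe+r\cos\vartheta\,\mathbf w)$ over $\mathbf w$ in the unit ball of $\wbbe^\perp$. It is thus H\"older of order $s$ in $\vartheta$, with constant $Lr^s$. Within each ball $\vartheta$ increases along the list, so its increments add up to at most $\pi$. There are finitely many balls, and H\"older's inequality gives
$$\sum_{i<N}|\Pi_{\wbbe}F(\bx_{(i+1)})-\Pi_{\wbbe}F(\bx_{(i)})|^{k+1}\le C\max\{1,n^{1-(k+1)s}\}=o(\sqrt n).$$
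The two bounds together prove the lemma. \hfill$\square$

\subsection{Proof of Theorem 1}

Choose $J'$ on which $I_k>0$, and take $\psi$ and $\varphi$ from Lemma 1 with $\kappa/2$ in place of $\kappa$. Put $p_0=(1-3\alpha)P(\bx\in\X_0)$. Choose $\alpha$ and $\X_0$ so that $\sigma^2=v/p_0\le(1+\kappa)/I_k$.

Deleting or inserting one element of the list affects at most $2m+1$ summands in Steps 2 and 3. The functions $\varphi$ and $\psi$ and all their derivatives are bounded. So the outliers in $\mathcal I_3$ change $\Psi_n$, $\Psi_n'$ and the average in Step 2 by $O_P(\omega_n)$. It remains to analyse these statistics for the clean list, for which $N/n\to p_0$ in probability.

Condition on $\wbbe$ and on the clean covariates. The errors, numbered along the list, are then independent with density $g(\cdot,\gamma)$. The first argument of $\psi$ in Step 3 is $\xi_i+\zeta_i$, where $\zeta_i=\eta_{(i)}-m^{-1}\sum_{j=1}^m\eta_{(i+j)}$ is fixed by the conditioning. By Lemma 2, $n^{-1}\sum|\zeta_i|^{k+1}=\Delta_n$, and hence $n^{-1}\sum\zeta_i^2=o_P(1)$.

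Taylor's formula and (\ref{system}) give $|\E\psi(\xi_i+\zeta_i,\gamma)|\le C|\zeta_i|^{k+1}$. The differences $\psi(\xi_i+\zeta_i,\gamma)-\psi(\xi_i,\gamma)$ are $m$-dependent and bounded by $C|\zeta_i|$. The conditional variance of their sum is therefore at most $C\sum\zeta_i^2=o_P(n)$. Consequently,
\begin{equation}\label{lin}
\Psi_n(\gamma)=\frac1n\sum_{i=1}^{N-m}\psi(\xi_i,\gamma)+\Delta_n=\sqrt{\frac{p_0v(\gamma)}n}\;Z_n+\Delta_n .
\end{equation}
Here $Z_n$ is a standardized sum of bounded, centred, $m$-dependent variables whose variance is of order $n$. It is asymptotically standard normal along every sequence of parameters, by the central limit theorem for such arrays (Berk, 1973).

Next, $\partial_\gamma\psi$ and $\varphi$ are Lipschitz. Lemmas 1 and 2 and the law of large numbers give $\Psi_n'(\gamma)=-p_0+o_P(1)$, and they show that the average in Step 2 is $H(\gamma)+o_P(1)$. Thus $\widetilde\gamma-\gamma=o_P(1)$.

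Since $|\Psi_n''|\le C$, there is a neighbourhood of $\gamma$ in $J'$, of fixed radius, on which $\Psi_n'\le-p_0/2$ with probability tending to one. As $\Psi_n(\gamma)=o_P(1)$, with probability tending to one this neighbourhood contains exactly one zero, and that zero equals $\gamma+\Psi_n(\gamma)/\{p_0+o_P(1)\}$. It is the closest one to $\widetilde\gamma$, because both are $\gamma+o_P(1)$. The result follows from (\ref{lin}). \hfill$\square$

\subsection{A lemma on random links}

The lower bounds use narrow trapezoids with independent heights, as in Shen \textsl{et al.} (2020). Fix $\tau>0$, and put $h_n=n^{-1-\tau}$ and $a_n=n^{-s(1+3\tau)}$. Define
$$\Lambda(z)=\min\{1,\ n^{1+2\tau}\,\mathrm{dist}(z,h_n\mathbb Z)\},\qquad \eta(z)=\eta_0(z)+\theta_{\lfloor z/h_n\rfloor}\Lambda(z),$$
where $|\theta_l|\le a_n$ for all $l$. The perturbation is bounded by $a_n$ and has Lipschitz constant $a_nn^{1+2\tau}$. Hence
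\begin{equation}\label{norm}
\|\eta-\eta_0\|_s\le a_n+2n^{-s\tau}\to0 .
\end{equation}
Let $\mathbb P_n(\gamma,\pi)$ be the law of the sample when the index is $\bbe_0$ and the $\theta_l$ are drawn independently from $\pi$. Put $z_i=\bbe_0\tr\bx_i$ and $u_i=y_i-\eta_0(z_i)$. Call $i$ \textsl{isolated} if $\Lambda(z_i)=1$ and no other $z_j$ lies in the same cell $[lh_n,(l+1)h_n)$. In this subsection, $g$, $S$, $B_j$ and $\E$ refer to $\gamma_0$.

\head{Lemma 3.} \textsl{Assume \textbf{A1} and \textbf{A2}. Let $\pi_n,\pi_n'$ be probability measures on $[-a_n,a_n]$ such that $\inf_n\pi_n\{0\}>0$ and
$$\sqrt n\int\theta^j\,d(\pi_n'-\pi_n)\to(-1)^jj!\,c_j\quad(1\le j\le k),\qquad \sqrt n\int|\theta|^{k+1}\,d|\pi_n'-\pi_n|\to0 .$$
Put $\gamma_n=\gamma_0+w/\sqrt n$, $A=wS+\sum_{j=1}^kc_jB_j$ and $f_n(u)=\int g(u-\theta)\,d\pi_n(\theta)$. Then, under $\mathbb P_n(\gamma_0,\pi_n)$,
$$\log\frac{d\mathbb P_n(\gamma_n,\pi_n')}{d\mathbb P_n(\gamma_0,\pi_n)}=\frac1{\sqrt n}\sum_{i\ \mathrm{isolated}}\Big\{A(u_i)-\int Af_n\Big\}-\frac12\,\E A^2+o_P(1).$$
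The first term converges in law to $N(0,\E A^2)$, and all but $o_P(n)$ observations are isolated.}

\medskip\noindent\textsl{Proof.} By \textbf{A1}, $\log(1+d)$ is Lipschitz. Moreover, each derivative of $g$ is bounded by $g$ times a polynomial in $d$. So, for $|\theta|$ and $|\gamma-\gamma_0|$ small enough,
$$|\partial_\gamma^l\partial_u^jg(u-\theta,\gamma)|\le g(u)\mathcal E(u)\quad(l\le1,\ j\le k+1),\qquad \mathcal E=C\exp(\gamma_0d/5),$$
and $\E\mathcal E^4<\infty$.

The covariates have the same law under both measures. Given the covariates, different cells are independent. For a cell with $r$ observations, put $G(\theta,\gamma)=\prod_i g(u_i-\theta\Lambda(z_i),\gamma)$, where the product runs over the cell. The two conditional densities of the cell are $f=\int G(\theta,\gamma_0)\,d\pi_n$ and $\widetilde f=\int G(\theta,\gamma_n)\,d\pi_n'$, and
\begin{equation}\label{diff}
\widetilde f-f=\int\{G(\theta,\gamma_n)-G(\theta,\gamma_0)\}\,d\pi_n'+\int G(\theta,\gamma_0)\,d(\pi_n'-\pi_n).
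\end{equation}
Apply the mean value theorem to the first integrand, and expand the second to order $k$ at $\theta=0$. The constant term integrates to zero, so $\sqrt n\,|\widetilde f-f|\le Cr^{k+1}\prod_i g(u_i)\mathcal E(u_i)$. On the other hand, $f\ge\pi_n\{0\}\prod_ig(u_i)$. Therefore
$$\int(\widetilde f-f)^2/f\le C^r/n .$$

By \textbf{A2}, $z_i$ has a bounded density with bounded support. So the cell probabilities satisfy $p_l\le Ch_n$, and $P(\Lambda(z_i)<1)\le Cn^{-\tau}$. The expected sum of $C^r/n$ over the cells containing a non-isolated observation is thus at most
$$Cn^{-\tau}+\frac1n\sum_l\sum_{r\ge2}\frac{(Cnp_l)^r}{r!}=O(n^{-\tau}).$$
It follows that there are $o_P(n)$ non-isolated observations. Their joint likelihood ratio has conditional mean one and conditional variance at most $\exp(\sum C^r/n)-1=o_P(1)$, so it tends to one in probability.

Given the covariates, the isolated $u_i$ are independent with density $f=f_n$. We have $f_n\le g\mathcal E$ and $f_n\to g$ pointwise. For $r=1$, the expansion of (\ref{diff}) shows that $A_n=\sqrt n(\widetilde f/f-1)$ tends to $A$ pointwise, with $|A_n|\le C\mathcal E$. Hence $\int A_nf_n=0$ and $\int|A_n|^3f_n\le C$, while dominated convergence gives $\int(A_n-A)^2f_n\to0$ and $\int A^2f_n\to\E A^2$. A second order expansion of $\sum\log\{1+A_n(u_i)/\sqrt n\}$ and Lyapunov's theorem complete the proof. \hfill$\square$

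\subsection{Proofs of Theorem 2 and Corollary 1}

Let $c_1^*,\dots,c_k^*$ attain the minimum in (\ref{Ik}) at $\gamma_0$. If $k=1$, then $c_1^*=0$ by Remark 1, and we let $\pi_{n,w}$ be the unit mass at $0$ for all $w$.

If $k\ge2$, choose $\tau$ with $ks(1+3\tau)<1/2$. Let $\pi_{n,0}$ be uniform on $\{0,a_n/k,\dots,a_n\}$. Let $\lambda_n$ be the signed measure on these $k+1$ points with total mass zero and $\int\theta^jd\lambda_n=(-1)^jj!\,c_j^*$ for $1\le j\le k$. Inverting a fixed Vandermonde matrix shows that its total variation is at most $Ca_n^{-k}=o(\sqrt n)$. So, for each $w$, $\pi_{n,w}=\pi_{n,0}+wn^{-1/2}\lambda_n$ is a probability measure when $n$ is large. Also $\int|\theta|^{k+1}d|\lambda_n|\le Ca_n\to0$.

In both cases Lemma 3 applies with $c_j=wc_j^*$. Writing $\mathbb P_{n,w}=\mathbb P_n(\gamma_0+w/\sqrt n,\pi_{n,w})$ and $I=I_k(\gamma_0)$, we get
$$\log\frac{d\mathbb P_{n,w}}{d\mathbb P_{n,0}}=wX_n-\frac{w^2I}2+o_P(1),\qquad X_n\stackrel{D}{\longrightarrow}N(0,I),$$
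where $X_n$ does not depend on $w$. Put $Y_n=\sqrt n(T_n-\gamma_0)$. If $I>0$, the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that this expansion implies
$$\sup_{\mathcal W\ \mathrm{finite}}\ \liminf_n\ \max_{w\in\mathcal W}\ \E_{n,w}\,\ell(Y_n-w)\ge\E\,\ell(Z/\sqrt I).$$

If $I=0$, the total variation distance between $\mathbb P_{n,w}$ and $\mathbb P_{n,0}$ tends to zero. Take a finite set $\mathcal W$ whose points are more than $2M$ apart. The events $\{|Y_n-w|\le M\}$ are disjoint, so the maximal risk is at least $\ell(M)\{1-1/|\mathcal W|-o(1)\}$. Letting $M$ and $|\mathcal W|$ grow gives the bound $\sup\ell$.

By (\ref{norm}), for large $n$ the risk under $\mathbb P_{n,w}$ is an average of risks at links with $\|\eta-\eta_0\|_s\le\rho$. This proves Theorem 2.

In Corollary 1, the order $k$ satisfies the hypotheses of both theorems. Theorem 1 with $\omega_n=0$ bounds the upper limit by $\E\ell(\sqrt{1+\kappa}\,Z)$ for every $\kappa>0$. For the lower limit, take $\gamma_0$ interior to $J$, $\eta_0=0$ and $\rho=L$. Apply Theorem 2 to the loss $\ell(a\,\cdot)$ with $0<a<\sqrt{I_k(\gamma_0)}$, use the continuity of $I_k$, and let $a$ increase to $\sqrt{I_k(\gamma_0)}$. \hfill$\square$

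\subsection{Proof of Theorem 3}

If $t$ is quadratic, then $B_2=\gamma t''+\gamma^2(t')^2$ is a centred, nonconstant affine function of $t$. It is therefore a nonzero multiple of $S$, and $I_2=0$.

For the second statement, suppose that $I_k$ has more than $k(k-1)/2$ positive zeros. We show that $t$ is quadratic. From $B_{j+1}=B_j'+\gamma t'B_j$ it follows by induction that, for $j\ge1$, $B_j/\gamma$ is a polynomial in $\gamma$ of degree at most $j-1$. Its constant coefficient is $t^{(j)}$ and its coefficient of degree $j-1$ is $(t')^j$.

Evaluate the functions $1,t,B_1/\gamma,\dots,B_k/\gamma$ at any $k+2$ points. The resulting determinant is a polynomial in $\gamma$ of degree at most $k(k-1)/2$. It vanishes at each zero of $I_k$, since the functions are then linearly dependent. So it vanishes identically, for every choice of the points. Looking at its constant coefficient and at its coefficient of degree $k(k-1)/2$, we find that each of the two families
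$$1,\ t,\ t',\ t'',\dots,t^{(k)}\qquad\mbox{and}\qquad 1,\ t,\ t',\ (t')^2,\dots,(t')^k$$
is linearly dependent.

By the first dependence, $t$ solves a linear differential equation with constant coefficients, so it extends to an entire function. The function $f=t'$ is not constant, so its powers are linearly independent. The second dependence then gives $t=P(f)$ for a polynomial $P$. Differentiating, we get $f=P'(f)f'$ on the complex plane.

Now $f(e_0)=0$. If $P'(0)\ne0$, the two sides of this identity would vanish to different orders at $e_0$. Hence $P'(z)=zP_1'(z)$ for some polynomial $P_1$, and dividing by $f$ gives $(P_1\circ f)'=1$. Thus $P_1(f(z))=z+\mathrm{constant}$, so $f$ is injective. An injective entire function is affine, and therefore $t$ is quadratic. \hfill$\square$

\subsection{Proof of Proposition 2}

Choose $\tau$ with $s(1+3\tau)<1/4$ and fix $b>0$. Let $\pi_n$ be the unit mass at $0$, and let $\pi_n'$ be uniform on the two points $\pm\sqrt{2b}\,n^{-1/4}$, which lie in $[-a_n,a_n]$ for large $n$. Lemma 3 applies with $k=2$, $w=0$ and $A=bB_2$.

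Under $\mathbb P_n(\gamma_0,\pi_n)$ we have $u_i=\epsilon_i$ and $\int Af_n=0$. Adding the $o_P(n)$ non-isolated terms changes the normalized sum in Lemma 3 by $o_P(1)$. Le Cam's third lemma then shows that, under $\mathbb P_n(\gamma_0,\pi_n')$, the statistic $\sqrt n(T_n-\gamma_0)$ is asymptotically normal. Its limit variance does not depend on $b$, and its limit mean is
$$b\int\Upsilon(d)\,g''=b\,\gamma_0\,\E\{\Upsilon'(d)\,(t')^2\}.$$
The expectation is not zero, because $\Upsilon'$ has constant sign and is not identically zero, $d$ takes all values in $[0,\infty)$, and $t'\ne0$ away from $e_0$. By (\ref{norm}), the supremum in the statement is eventually at least the corresponding probability under $\mathbb P_n(\gamma_0,\pi_n')$. Letting $n\to\infty$ and then $b\to\infty$ concludes the proof. \hfill$\square$

\section*{References}
\small
\begin{description}
\item Agostinelli, C., Bianco, A. M. and Boente, G. (2017). Robust estimation in single index models when the errors have a unimodal density with unknown nuisance parameter. arXiv:1709.05422.
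\item Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. \textsl{Ann. Probab.}, \textbf{1}, 352--354.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \textsl{Sankhy\=a}, \textbf{8}, 1--14.
\item Bianco, A., Garc\'\i a Ben, M. and Yohai, V. (2005). Robust estimation for linear regression with asymmetric errors. \textsl{Canad. J. Statist.}, \textbf{33}, 511--528.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
\item Chesher, A. (1984). Testing for neglected heterogeneity. \textsl{Econometrica}, \textbf{52}, 865--872.
\item Ghement, I. R., Ruiz, M. and Zamar, R. (2008). Robust estimation of error scale in nonparametric regression models. \textsl{J. Statist. Plann. Inf.}, \textbf{138}, 3200--3216.
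\item Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. \textsl{Probab. Theory Related Fields}, \textbf{143}, 41--71.
\item Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. \textsl{Biometrika}, \textbf{77}, 521--528.
\item Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. \textsl{Ann. Statist.}, \textbf{27}, 159--177.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \textsl{Proc. 35th Int. Conf. Machine Learning}, PMLR \textbf{80}, 3375--3383.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \textsl{Ann. Statist.}, \textbf{18}, 925--938.
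\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Ann. Statist.}, \textbf{48}, 3589--3618.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer, New York.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textsl{Ann. Statist.}, \textbf{36}, 646--664.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \textsl{Biometrika}, \textbf{83}, 1--13.
\end{description}

\end{document}
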